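# Stable Fixed Points of Three Operator Splitting Give a $1/\sqrt2$-Approximation for Gaussian Quadratic Assignment

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study relax-and-round for the quadratic assignment problem with two independent symmetric Gaussian matrices, when the relaxation is solved by Three Operator Splitting (TOS). We split the Birkhoff polytope into a box and an affine subspace, and compose the loss with the affine projection. With high probability, for every step size at least $n^{-1/10}$, every stable fixed point of TOS is nearly integral and rounds to a $(1/\sqrt2-o(1))$-approximation of the global optimum. The guarantee survives adversarial perturbations of one matrix with Frobenius norm $o(\sqrt{\log n})$. In this perturbed model the constant is sharp, and no positive constant holds for Frank–Wolfe or projected gradient: both have attracting local optima that round to a vanishing fraction of the optimum. The separation comes from a second-order condition that stable fixed points of TOS must satisfy along *infeasible* directions. Our results describe attractors; we do not prove that TOS converges.

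## 1 Introduction

We consider the quadratic assignment problem (QAP)

$$
\mathrm{OPT}:=\max_{P\in\mathcal P}\ Q(P),\qquad Q(X):=\operatorname{tr}(AXBX^\top), \tag{1}
$$

where $A,B$ are symmetric $n\times n$ matrices and $\mathcal P$ is the set of permutation matrices. The relax-and-round strategy of Vogelstein et al. (2015) finds a local solution over the Birkhoff polytope $\mathcal B=\operatorname{conv}\mathcal P$ and returns a nearest permutation.

Yurtsever, Mangalick and Sra (2021) proposed solving this relaxation with the TOS method of Davis and Yin (2017) instead of the Frank–Wolfe method (FW). On the 134 QAPLIB instances, TOS gave the better assignment 83 times and FW 35 times, although both were stopped at the same stationarity tolerance. Their theory bounds stationarity and infeasibility errors. It leaves open how good the assignment is, and why its quality should depend on the solver.

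We address both questions for Gaussian data by examining the points at which each method can come to rest.

**Contributions.** We use the box–affine splitting, with the loss composed with the affine projection.

▷ We prove a deterministic necessary condition for a fixed point of TOS to be stable (Theorem 1). It restricts the curvature along nearly feasible directions, and requires no strict complementarity.

▷ For independent Gaussian $A$ and $B$, we show that with high probability *all* stable fixed points round to a $(1/\sqrt2-o(1))$-approximation (Theorem 2). This includes the step size $1/L_f$ used in practice, and it tolerates small adversarial changes to $B$.

▷ After a suitable negligible change to $B$, TOS has a stable fixed point that attains this constant. After another, FW and projected gradient have an attractor whose rounding has ratio arbitrarily close to zero (Theorem 3).

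### 1.1 Related Works

Work on nonconvex TOS concerns stationarity (Yurtsever et al., 2021; Atenas and Solodov, 2026) or the avoidance of strict saddles (Liu and Yin, 2019). The points we exclude include strict local optima. It is classical that Lagrangian dynamics can be unstable at a constrained local optimum, and this is normally repaired by augmentation (Arrow and Solow, 1958). We use the instability to obtain an approximation guarantee. The idea that stability selects among optima also appears in deep learning (Wu, Ma and E, 2018).

Probabilistic guarantees for Birkhoff relaxations have focused on correlated matrices with a planted permutation (Lyzinski et al., 2016; Fang, Sussman and Lyzinski, 2018; Massoulié et al., 2026). We know of no earlier approximation guarantee for local solutions of the indefinite relaxation with independent matrices.

For random data with positive mean, all assignments have asymptotically the same value (Burkard and Fincke, 1985), so we use centered data. Du, Gong and Huang (2023) obtain the ratio $\sqrt{8/9}$ for centered dense random graphs by a greedy algorithm. That ratio exceeds ours, but it concerns one constructed solution, whereas ours holds at every stable fixed point.

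The constant $1/\sqrt2$ also arises for locally optimal submatrices of a Gaussian matrix (Bhamidi, Dey and Nobel, 2017; Gamarnik and Li, 2018). Our Lemma 4 is a uniform version of the lower bound for Gaussian linear assignment (Mordant and Segers, 2021). The value of OPT corresponds to the detection threshold of Wu, Xu and Yu (2023).

**Notation.** We write $\|\cdot\|$ for the Frobenius norm and $\|\cdot\|_{\rm op}$ for the operator norm. We set $Q(X,Y):=\langle AXB,Y\rangle$, a symmetric bilinear form, and $\Lambda:=n\log n$. A GOE matrix is symmetric, with independent $N(0,1/n)$ entries above the diagonal and $N(0,2/n)$ entries on it. "W.h.p." means with probability tending to one as $n\to\infty$. The constants $c,C>0$ may change from line to line.

## 2 Basic Setup: Stable Fixed Points

Write $\mathcal B=\mathcal G\cap\mathcal H$, where

$$
\mathcal G=[0,1]^{n\times n},\qquad \mathcal H=\{X: X\mathbf 1=X^\top\mathbf 1=\mathbf 1\}.
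$$

This is Split 2 of Yurtsever et al. (2021). Let $\mathcal C$ be the orthogonal projector onto the direction space of $\mathcal H$, and let $\mathcal N=\mathrm{Id}-\mathcal C$. Define

$$
Q_\mu(X)=Q(X)+\mu\|X\|^2,\qquad f(X)=-\tfrac12Q_\mu(\operatorname{proj}_{\mathcal H}X).
$$

The standard relaxation is $\mu=0$, and the optional term is constant on $\mathcal P$. Composing with the projection, as in forward-Douglas–Rachford splitting (Briceño-Arias, 2015), does not change the problem on $\mathcal B$. Let $L_f$ be the Lipschitz constant of $\nabla f$. With step size $\gamma>0$, TOS iterates

$$
z_t=\operatorname{proj}_{\mathcal G}y_t,\qquad
x_t=\operatorname{proj}_{\mathcal H}\big(2z_t-y_t-\gamma\nabla f(z_t)\big),\qquad
y_{t+1}=T(y_t):=y_t-z_t+x_t. \tag{2}
$$

**Definition 1.** A fixed point $y_\star$ of $T$, with output $z_\star=\operatorname{proj}_{\mathcal G}y_\star$, is *stable* if $\sup_t\|z_t-z_\star\|\to0$ as $y_1\to y_\star$.

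Every Lyapunov stable fixed point is stable in this sense.

**Observation 1.** *(i) The output of any fixed point lies in $\mathcal B$ and is stationary:*

$$
\langle Az_\star B+\mu z_\star,\ R-z_\star\rangle\le0\qquad\forall R\in\mathcal P. \tag{3}
$$

*(ii) If $P$ is the unique maximizer of $\langle APB+\mu P,\cdot\rangle$ on $\mathcal P$, then $P$ is the output of a stable fixed point for every $\gamma>0$.*

*Proof.* (i) At a fixed point, $x_\star=z_\star$. The vector $y_\star-z_\star$ is normal to $\mathcal G$, and $z_\star-y_\star-\gamma\nabla f(z_\star)$ is normal to $\mathcal H$. Their sum is therefore normal to $\mathcal B$.

(ii) Let $G=APB+\mu P$. Take a strictly complementary dual solution $(u,v)$ of the linear assignment problem and lower $u$ slightly. Then $S=G-u\mathbf 1^\top-\mathbf 1v^\top$ is positive on the support of $P$ and negative elsewhere. Every $y$ near $y_\star=P+\gamma S$ projects to $P$, and satisfies $T(y)-y_\star=\mathcal N(y-y_\star)$. ∎

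## 3 TOS with a Quadratic Loss

Local optimality restricts curvature only along feasible directions. Stability under TOS restricts it along infeasible ones too.

**Theorem 1.** *Let $\mathcal G$ be any polyhedron, $\mathcal H$ any affine subspace, and $f$ a quadratic function with $f=f\circ\operatorname{proj}_{\mathcal H}$. Let $y_\star$ be a stable fixed point of (2). Let $K$ be the cone of directions tangent to $\mathcal G$ at $z_\star$ and orthogonal to $y_\star-z_\star$. Then*

$$
-\gamma\langle D,\nabla^2f\,D\rangle\le 2\|D\|\,\|\mathcal ND\|+2\|\mathcal ND\|^2\qquad\forall D\in K. \tag{4}
$$

*Proof.* Put $\mathcal L=-\gamma\nabla^2f$, so that $\mathcal L=\mathcal C\mathcal L\mathcal C$. Since $\mathcal G$ is polyhedral, $\operatorname{proj}_{\mathcal G}(y_\star+y)=z_\star+\operatorname{proj}_Ky$ for small $y$. Writing $z=\operatorname{proj}_Ky$ and $w=y-z$, we get

$$
T(y_\star+y)-y_\star=\mathcal Nw+\mathcal Cz+\mathcal Lz. \tag{5}
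$$

Suppose a unit vector $D\in K$ violates (4). We construct a ray on which (5) expands. For $s>0$, define

$$
\mathcal M_s=\mathcal L-s\,\mathrm{Id}-(2+1/s)\mathcal N,\qquad
\varphi(s)=\max_{z\in K,\ \|z\|=1}\langle z,\mathcal M_sz\rangle .
$$

The function $\varphi$ is continuous and tends to $-\infty$ as $s\to\infty$. It is positive at $s=\|\mathcal ND\|$, or at small $s$ if $\mathcal ND=0$. Hence $\varphi(s)=0$ for some $s>0$.

Let $z$ attain this maximum. The quadratic form of the symmetric operator $\mathcal M_s$ is nonpositive on $K$ and vanishes at $z$. Thus $w:=\mathcal M_sz/(1+s)$ lies in the polar cone of $K$ and is orthogonal to $z$. It follows that $y:=z+w$ has $\operatorname{proj}_Ky=z$. Moreover $\mathcal Nw=-(1+1/s)\mathcal Nz$, so

$$
(1+s)y=\mathcal Cz+\mathcal Lz-(1+1/s)\mathcal Nz=\mathcal Nw+\mathcal Cz+\mathcal Lz .
$$

Start TOS at $y_\star+\theta y$, with $\theta>0$ arbitrarily small. By (5), $z_t=z_\star+\theta(1+s)^{t-1}z$ until $y_t$ leaves a fixed neighborhood of $y_\star$. This contradicts stability. ∎

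## 4 TOS for Random Quadratic Assignment

Let $A,W$ be independent GOE matrices, and let $B=W+\Delta$. The symmetric matrix $\Delta$ may depend arbitrarily on $(A,W)$. Set $\delta=\|\Delta\|/\sqrt{\log n}$; for comparison, $\|W\|\approx\sqrt n$. When $\|A\|_{\rm op}\le3$, which holds w.h.p.,

$$
|\langle AX\Delta,Y\rangle|\le3\delta\sqrt\Lambda\qquad\forall X,Y\in\mathcal B. \tag{6}
$$

For $\Delta=0$ we have $\mathrm{OPT}=(2+o(1))\sqrt\Lambda$ w.h.p. (Lemma 2). So a perturbation with $\delta=o(1)$ changes every assignment value by $o(\mathrm{OPT})$.

**Theorem 2.** *Fix $\epsilon\in(0,1/10)$. W.h.p., the following hold simultaneously for all $\Delta$ with $\delta\le1/10$, all $\mu\in[0,n^{-1/2}]$, and all $\gamma\ge n^{-1/10}$.*

*(i) The output $z_\star$ of every stable fixed point satisfies $\|z_\star\|^2\ge n-9n^{9/10}$.*

*(ii) Every permutation $P$ nearest to such a $z_\star$ satisfies*

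$$
Q(P)\ge\Big(\frac1{\sqrt2}-\epsilon-3\delta\Big)\mathrm{OPT}.
$$

*(iii) If $\Delta=0$ and $\mu\ge n^{-3/5}$, every optimal permutation is the output of a stable fixed point.*

*Proof sketch.* If $z_\star$ is far from integral, its fractional entries contain alternating cycles of large total length. A long cycle carries only one feasible direction. However, slowly varying weights along it give many nearly feasible directions. Some combination of these has enough curvature to violate (4), which proves (i).

For (ii), we show that the linearization of $Q$ at *every* permutation has assignment value at least $(\sqrt2-o(1))\sqrt\Lambda$. At a stationary point, this value is essentially the objective itself. Appendices B and C give the full proof.

**Remark 1.** The choice $\gamma=1/L_f$ is covered, since $L_f=O(\sqrt{\log n})$ w.h.p. The proof of (i) and (ii) uses stability only through (4).

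The next corollary applies the argument of Lee et al. (2019) to limits of actual runs.

**Corollary 1.** *On the event of Theorem 2, fix admissible $\Delta,\mu,\gamma$, and use the relaxed update $y_{t+1}=y_t+\alpha(x_t-z_t)$. For all but finitely many $\alpha\in(0,1]$ and Lebesgue-almost every $y_1$, the following holds. If $y_t$ converges to a matrix with no entry equal to $0$ or $1$, then the limiting output satisfies the bounds in (i) and (ii).*

*Proof.* The update is affine on each of finitely many cells. Outside a finite set of $\alpha$, all these affine maps are invertible, so preimages of null sets are null. A limit as in the statement lies in an open cell. If it violates (4), the proof of Theorem 1 gives that cell's map an eigenvalue $1+\alpha s>1$. The convergent orbits of this affine map lie in a proper affine subspace, and the iterated preimages of these finitely many subspaces form a null set. ∎

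## 5 Comparison with Feasible Methods

**Definition 2.** A *trap* is a point $X$ in the relative interior of an edge $[P,R]$ of $\mathcal B$ such that $Q_\mu(P-R)<0$ and the maximizers of $\langle AXB+\mu X,\cdot\rangle$ on $\mathcal B$ are exactly $[P,R]$.

**Observation 2.** *A trap is a strict local maximizer of $Q_\mu$ on $\mathcal B$, and it rounds to $P$ or $R$. It is asymptotically stable for FW with exact line search, and for projected gradient with constant step at most $1/L_f$.*

*Proof.* Write a feasible displacement as $D=s(P-R)+E$ with $E\perp P-R$. Linear programs have sharp solution sets, so, with instance-dependent constants,

$$
Q_\mu(X+D)-Q_\mu(X)\le-c\|E\|+s^2Q_\mu(P-R)+C\|D\|\|E\|.
$$

This is negative for small $D\ne0$. A nearest permutation selects a largest entry of each row of $X$, so it lies on the edge.

Near $X$, the linear oracle returns $P$ or $R$. Hence $X$ is an isolated stationary point. Along the FW segment, the slope tends to zero as the iterate tends to $X$, while the curvature stays negative. Both updates are therefore continuous at $X$. Neither decreases $Q_\mu$, so small superlevel neighborhoods of $X$ are invariant. All cluster points of either method are stationary, which gives convergence to $X$. ∎

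**Theorem 3.** *Fix $\epsilon\in(0,1/10)$. W.h.p., there are symmetric $\Delta_1,\Delta_2$ of norm at most $\epsilon\sqrt{\log n}$ such that, for every $\mu\in[0,n^{-1/2}]$:*

*(i) For $B=W+\Delta_1$ and every $\gamma>0$, TOS has a stable fixed point whose output is a permutation of value at most $(1/\sqrt2+\epsilon)\mathrm{OPT}$.*

*(ii) For $B=W+\Delta_2$, there is a trap $X\in[P,R]$ with*

$$
\|X\|^2=(\tfrac12+o(1))n,\qquad Q(X)\le(\tfrac12+\epsilon)\mathrm{OPT},\qquad \max\{Q(P),Q(R)\}\le\epsilon\,\mathrm{OPT}.
$$

*Also, for $\Delta=0$ and each such $\mu$, the expected number of traps that round to value at most $\epsilon\sqrt\Lambda$ is at least $e^{c_\epsilon\Lambda}$ for large $n$, where $c_\epsilon>0$.*

The proof is in Appendix D. By Theorem 2(i), every TOS fixed point whose output is the trap in (ii) is unstable when $\gamma\ge n^{-1/10}$.

## 6 Conclusions

For Gaussian QAP with negligible adversarial perturbations, the worst stable fixed point of TOS has asymptotic rounding ratio exactly $1/\sqrt2$. No positive ratio holds for the attractors of FW or projected gradient. The infeasibility of the TOS iterates is what causes this difference. It is one mechanism by which TOS can return better assignments, though we have not shown that it accounts for the QAPLIB results.

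Several questions remain open.

*(i)* Does TOS converge from a typical initial point, and does FW reach traps from one?

*(ii)* Does Theorem 3 hold w.h.p. with $\Delta_1=\Delta_2=0$? In the unperturbed model, we prove that stable fixed points exist only for $\mu\ge n^{-3/5}$.

*(iii)* What happens for the row–column splitting, or without the projection inside $f$? Our proof of Theorem 1 needs a symmetry that these variants lack.

## Appendix A: Preliminaries

We use the following standard facts about a GOE matrix $W$.

**(G1)** $\operatorname{Cov}(\langle W,M\rangle,\langle W,N\rangle)=\langle M,N+N^\top\rangle/n$, and $\mathbb E[WNW]=((\operatorname{tr}N)I+N^\top)/n$.

**(G2)** If $\phi$ is 1-Lipschitz, then $\Pr(|\phi(W)-\mathbb E\phi(W)|\ge t)\le2e^{-nt^2/4}$.

**(G3)** Let $\mathcal K$ be an intersection of finitely many slabs $\mathcal K_j=\{V:|\langle V,N_j\rangle|\le t_j\}$, and let $M$ be symmetric. The Gaussian shift formula and the inequality of Šidák (1967) give

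$$
\Pr(W\in M+\mathcal K)\ge e^{-n\|M\|^2/4}\prod_j\Pr(W\in\mathcal K_j).
$$

**(G4)** W.h.p., $\|W\|_{\rm op}\le3$ and $\max|W_{ij}|\le3\sqrt{\log n/n}$. For each deterministic $N$ with $\|N\|_{\rm op}\le1$, the Hanson–Wright inequality shows that w.h.p. every entry of $WNW-(\operatorname{tr}N/n)I$ is at most $\log n/\sqrt n$ in absolute value.

The same facts apply to $A$. In particular, all rows of $A$ have norm $1+o(1)$. Probabilities over $W$ below are conditional on an $A$ with the stated high-probability properties.

**Lemma 1.** *W.h.p., for all $\Delta$ with $\delta\le1$, all $Y\in\mathcal B$, and all partial permutation matrices $U$ with $r$ ones, $|Q(U,Y)|\le C\sqrt{r\log n}$.*

*Proof.* It suffices to take $Y\in\mathcal P$. Then $\|U^\top AY\|\le3\sqrt r$, so the contribution of $W$ is Gaussian with variance at most $18r/n$. Take a union bound over at most $(n+1)^nn!$ pairs. The contribution of $\Delta$ is at most $3\sqrt r\|\Delta\|$. ∎

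Let $q(P,P')=\langle P,P'\rangle/n$. W.h.p., uniformly over permutations,

$$
\tfrac1n\langle P^\top AR,\ P'^\top AR'\rangle=q(P,P')\,q(R,R')+o(1). \tag{7}
$$

Indeed, (G1) gives this identity in expectation. By (G2), each norm $\|P^\top AR\pm P'^\top AR'\|$ deviates from its root mean square by $n^{1/4}$ with probability at most $e^{-cn^{3/2}}$. Polarization and a union bound give (7).

We now define two Gaussian families:

- $\Omega_1=\mathcal P$, with $Z_P=\langle APW,P\rangle/\sqrt2$.
- $\Omega_2=\{(P,R): P^\top R\text{ is an }n\text{-cycle}\}$, with $Z_{P,R}=\langle APW,R\rangle$.

Their sizes are $|\Omega_h|=e^{(h+o(1))\Lambda}$. The next lemma combines a second moment bound with concentration, following the method of Frieze (1990).

**Lemma 2.** *Fix $h\in\{1,2\}$, $\beta\in(0,h]$ and $\kappa>0$. Suppose that for at least half of the $\omega\in\Omega_h$ there are measurable sets of symmetric matrices*

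$$
\mathcal E_\omega\subseteq\{Z_\omega\ge\sqrt{2\beta\Lambda}\},\qquad \Pr(W\in\mathcal E_\omega)\ge e^{-(\beta+\kappa)\Lambda}.
$$

*Then w.h.p. $W$ is within distance $3\sqrt{\kappa\log n}$ of their union. Moreover, for $\Delta=0$, w.h.p. $\mathrm{OPT}=(2+o(1))\sqrt\Lambda$.*

*Proof.* Suppose the supports of $\omega$ and $\omega'$ share $hns$ positions. By (G1) and (7), the variances are $1+o(1)$ and the covariance is at most $s^2+o(1)$. For $h=2$, this follows from

$$
q(P,P')q(R,R')+q(P,R')q(R,P')\le s^2,
$$

which holds because the four overlaps sum to $2s$.

Given $\omega$, at most $3^{hn}n^{h(1-s)n}$ choices of $\omega'$ have overlap $s$. The tail bound for $Z_\omega+Z_{\omega'}$ shows that both events occur with probability at most $\exp(-(2\beta/(1+s^2)-o(1))\Lambda)$. Also,

$$
h+h(1-s)-\frac{2\beta}{1+s^2}\le2(h-\beta)-(h-\beta)s\le2(h-\beta).
$$

So the number $N$ of events that occur satisfies $\mathbb EN^2\le e^{(2(h-\beta)+o(1))\Lambda}$. Hence

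$$
\Pr(N>0)\ge(\mathbb EN)^2/\mathbb EN^2\ge e^{-(2\kappa+o(1))\Lambda}.
$$

By (G2), the distance to the union has mean at most $\sqrt{(8\kappa+o(1))\log n}$, and it concentrates. This proves the first claim.

The upper bound on OPT is a union bound. For the lower bound, take $h=\beta=1$ and $\mathcal E_P=\{Z_P\ge\sqrt{2\Lambda}\}$, apply (6), and let $\kappa$ be arbitrarily small. ∎

## Appendix B: The Key Lemma

Set $k=\lceil n^{0.55}\rceil$ and $\ell=\lceil n^{0.35}\rceil$.

**Lemma 3.** *W.h.p., the following holds for all $\Delta$ with $\delta\le1$. If $P,R\in\mathcal P$ differ in at least $8k\ell$ rows, there is a matrix $D$ supported on the support of $P-R$ with*

$$
\|D\|=1,\qquad\|\mathcal ND\|\le\frac{C}{\ell\sqrt n},\qquad Q(D)\ge\frac{c\sqrt k}{n}.
$$

*Proof.* **Step 1: nearly feasible pieces.** The rows where $P$ and $R$ differ form cycles, in which the $R$-column of each row is the $P$-column of the next. We construct $k$ pieces of the form $\operatorname{Diag}(w)(P-R)$. There are two cases.

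Suppose at least $4k\ell$ rows lie in cycles of length at least $\ell$. Choose $k$ disjoint runs of $\ell$ consecutive rows, and give the $j$th row of a run the weight $\min(j,\ell-j)$. The resulting piece has squared norm at least $c\ell^3$, and its column sums lie in $[-1,1]$. The last weight is zero, so the piece uses only the $P$-columns of its own run.

Otherwise, at least $4k\ell$ rows lie in shorter cycles. Group whole cycles into $k$ bundles of between $\ell$ and $2\ell$ rows, and use weight one. These pieces have zero column sums.

Normalize the pieces to unit norm and call them $D_1,\dots,D_k$. In both cases they occupy disjoint rows and disjoint columns. Each has zero row sums, a column-sum vector of norm at most $C/\ell$, and operator norm at most $C/\sqrt\ell$. Hence every unit combination $D=\sum_ax_aD_a$ satisfies

$$
\|\mathcal ND\|=\|D^\top\mathbf 1\|/\sqrt n\le C/(\ell\sqrt n).
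$$

Over all $P$ and $R$, there are at most $n^{7\ell}$ possible pieces.

**Step 2: a uniform property of $A$.** For any two possible pieces, (G1) gives $\mathbb E\|D_a^\top AD_b\|^2\in[1/n,2/n]$. This norm is a $(C/\ell)$-Lipschitz function of $A$. By (G2),

$$
\frac1{2\sqrt n}\le\|D_a^\top AD_b\|\le\frac2{\sqrt n} \tag{8}
$$

except with probability $e^{-c\ell^2}$. So w.h.p. (8) holds for all pairs of pieces.

**Step 3: curvature.** Fix a system of $k$ pieces, and define the symmetric matrix $H_{ab}=n\langle W,D_a^\top AD_b\rangle$. The pieces have disjoint column sets, so the entries with $a\le b$ are independent centered Gaussians. By (8), their variances lie in $[1/4,8]$.

Let $\Psi(H)=(\|H\|_*+\operatorname{tr}H)/2$ be the sum of the positive eigenvalues, where $\|\cdot\|_*$ is the nuclear norm. Since $\|H\|^2\le\|H\|_*\|H\|_{\rm op}$,

$$
\mathbb E\Psi(H)\ge\frac{(\mathbb E\|H\|)^2}{2\,\mathbb E\|H\|_{\rm op}}\ge ck^{3/2}.
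$$

The function $\Psi$ is $\sqrt k$-Lipschitz, so it falls below half its mean with probability at most $e^{-ck^2}$. There are at most $n^{7k\ell}=e^{o(k^2)}$ systems. Thus w.h.p. $\Psi(H)\ge ck^{3/2}$ for all of them.

By (8) and disjointness, replacing $W$ with $W+\Delta$ changes $H$ by at most $2\sqrt n\|\Delta\|\le2\sqrt\Lambda=o(k)$ in norm. The perturbed matrix therefore has an eigenvalue at least $c\sqrt k$. Take $x$ to be a corresponding unit eigenvector. ∎

## Appendix C: Proof of Theorem 2

**Lemma 4.** *For every fixed $\epsilon>0$, w.h.p.*

$$
\min_{P\in\mathcal P}\max_{R\in\mathcal P}\langle APW,R\rangle\ge(\sqrt2-\epsilon)\sqrt\Lambda .
$$

*Proof.* Fix $\eta\in(0,1/100)$ and put $\tau=(1-5\eta)\sqrt{2\log n}$. Call an entry of $APW$ *heavy* if it is at least $\tau/\sqrt n$. We claim that w.h.p., for every $P$, every block $I\times J$ with $|I|=\lceil\eta n\rceil$ and $|J|=\lceil n^{1-\eta}\rceil$ contains a heavy entry.

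Fix $P,I,J$, and let $F=AP$. Condition on a block $W_{JJ}$ that obeys the entry bound in (G4). For $j\in J$,

$$
(FW)_{ij}=F_{iJ}W_{Jj}+F_{iJ^c}W_{J^cj},
$$

and the vectors $W_{J^cj}$ are independent. We have

$$
\sum_i(F_{iJ}W_{Jj})^2\le\frac{81|J|\log n}{n},\qquad\sum_i\|F_{iJ}\|^2\le9|J|.
$$

So for each $j$, all but $o(n)$ rows $i\in I$ satisfy $|F_{iJ}W_{Jj}|\le n^{-1/2}$ and $\|F_{iJ^c}\|\ge1-\eta$.

For these rows, put $u_i=F_{iJ^c}/\|F_{iJ^c}\|$. Then $\sum_{i'}\langle u_i,u_{i'}\rangle^2\le10$ for each $i$. We can therefore greedily select $N=\lceil n^{1-5\eta}\rceil$ rows whose pairwise inner products are at most $r=n^{-2\eta}$.

Column $j$ contains a heavy entry if one of the corresponding standard Gaussians $\sqrt n\,u_iW_{J^cj}$ exceeds $x=(\tau+1)/(1-\eta)$. Apply Slepian's inequality, comparing them with $\sqrt r\,\xi_0+\sqrt{1-r}\,\xi_i$ for independent standard Gaussians $\xi_i$. The probability that none exceeds $x$ is at most

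$$
\Pr(\sqrt r\,\xi_0\le-1)+\Pr\big(\xi_1\le(1-4\eta)\sqrt{2\log n}\big)^N\le2e^{-n^{2\eta}/2}.
$$

By independence across columns, the block has no heavy entry with probability at most $e^{-n^{1+\eta}/3}$. There are at most $n!\,4^n$ triples $(P,I,J)$, which proves the claim.

A maximal matching of heavy entries now misses at most $\eta n$ rows. Complete it to a permutation $R$, and bound the added entries by Lemma 1. This gives

$$
\langle APW,R\rangle\ge\big(\sqrt2(1-\eta)(1-5\eta)-C\sqrt\eta\big)\sqrt\Lambda .
$$

Choose $\eta$ sufficiently small. ∎

*Proof of Theorem 2.* **(i)** Let $m=n-\|z_\star\|^2$, and write $z_\star$ as the mean of a random permutation. Two independent samples differ in $m$ rows on average. If $m\ge8k\ell$, some pair $P,R$ in the decomposition satisfies the hypothesis of Lemma 3.

On the support of $P-R$, the entries of $z_\star$ lie strictly between $0$ and $1$. The matrix $D$ from Lemma 3 therefore belongs to the cone $K$. Furthermore,

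$$
-\langle D,\nabla^2f\,D\rangle=Q_\mu(\mathcal CD)\ge Q(D)-2\|A\|_{\rm op}\|B\|_{\rm op}\|\mathcal ND\|\ge cn^{-0.725}.
$$

The left side of (4) is thus at least $cn^{-0.825}$, while the right side is at most $Cn^{-0.85}$. This is a contradiction, so $m<8k\ell\le9n^{9/10}$.

**(ii)** A nearest permutation $P$ satisfies $\langle z_\star,P\rangle\ge\|z_\star\|^2$. Hence a sample from the decomposition differs from $P$ in at most $m$ rows on average. Lemma 1 and Jensen's inequality give

$$
|Q(z_\star-P,Y)|\le C\sqrt{m\log n}=o(\sqrt\Lambda)\qquad\forall Y\in\mathcal B.
$$

Combine this with (3) and $\mu n=o(\sqrt\Lambda)$. For every $R\in\mathcal P$,

$$
Q(P)\ge Q(z_\star)-o(\sqrt\Lambda)\ge Q(z_\star,R)-o(\sqrt\Lambda)\ge Q(P,R)-o(\sqrt\Lambda).
$$

Lemma 4, applied with $\epsilon/2$, and (6) yield $Q(P)\ge(\sqrt2-\epsilon-3\delta)\sqrt\Lambda$. Lemma 2 and (6) yield $\mathrm{OPT}\le(2+\epsilon+3\delta)\sqrt\Lambda$. These two bounds imply (ii).

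**(iii)** Let $D$ be a difference of permutations with $r$ nonzero rows. By (G4), $\|D^\top AD\|\le12r\sqrt{\log n/n}$. There are at most $n^{3r}$ such matrices. A union bound shows that w.h.p. $|Q(D)|\le Cr^{3/2}(\log n)/n$ for all $r$ and $D$.

Let $P$ be optimal. By Observation 1(ii) and linearity, it suffices to show $Q(P,D)<\mu r$ whenever $D=R-P$ is a single cycle on $r$ rows. Put $r_0=\lceil n^{2/3}\rceil$. If $r\le2r_0$, optimality gives

$$
2Q(P,D)\le-Q(D)\le Cr\,n^{-2/3}\log n.
$$

If $r>2r_0$, cut the cycle into runs of length between $r_0$ and $2r_0$, and close each run by redirecting its last row. This changes two entries per run, and every entry of $APB$ is at most $9$ in absolute value. Summing over the runs gives the same bound, which is less than $\mu r$. ∎

## Appendix D: Proof of Theorem 3

Let $\sigma=\sqrt{\log n/n}$, and fix $\eta>0$ sufficiently small relative to $\epsilon$. In each part we construct sets $\mathcal E_\omega=M+\mathcal K$ of matrices $B$ with the desired property, and apply Lemma 2 with $\kappa=\eta^2$. The resulting perturbation has norm at most $3\eta\sqrt{\log n}$. By (6), the perturbed instance has

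$$
\mathrm{OPT}\ge(2-9\eta-o(1))\sqrt\Lambda. \tag{9}
$$

### D.1 Stable permutations at the threshold

Fix $P\in\mathcal P$. Let $v=\sqrt2+2\eta$ and $M=v\sigma P^\top AP$. Then $n\|M\|^2/4=(v^2/4+o(1))\Lambda$, and $APM=v\sigma P+o(\sigma)$ entrywise.

Let $\mathcal K$ consist of the symmetric $V$ for which $|(APV)_{ij}|$ is at most $n^{-1/2}$ on the support of $P$, and at most $(\sqrt2+\eta)\sigma$ elsewhere. Each entry of $APW$ has variance $(1+o(1))/n$. The product in (G3) is therefore at least $c^n(1-1/n)^{n^2}=e^{-O(n)}$.

For $B\in M+\mathcal K$, every entry of $APB$ on the support of $P$ exceeds every entry off it. So Observation 1(ii) applies for all $\mu\ge0$. Also $Q(P)=(v+o(1))\sqrt\Lambda$. Lemma 2 with $h=1$ and $\beta=v^2/4-\eta^2/2$, together with (9), proves (i).

### D.2 Traps

Fix $(P,R)\in\Omega_2$. The estimates on $A$ below hold w.h.p. for this pair. By symmetry and Markov's inequality, w.h.p. they hold for at least half of all pairs.

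After relabeling, $P=I$ and $R$ is the cyclic shift. Put $\bar X=(P+R)/2$ and $F=A\bar X$. Order the support $\mathcal S$ of $\bar X$ along its cycle, as $e_{2i-1}=(i,i)$ and $e_{2i}=(i,i+1)$.

**Step 1: the center.** Set $a=\eta$, $b=2-\eta^2$ and $v=(a+b)/2>1+\eta/3$. Define

$$
M_0=\sigma\big[a(P^\top AP+R^\top AR)+b(P^\top AR+R^\top AP)\big].
$$

By (7), $n\|M_0\|^2/4=((a^2+b^2)/2+o(1))\Lambda$. For $B=M_0$, (7) also gives

$$
Q(P),\,Q(R)=(a+o(1))\sqrt\Lambda,\qquad Q(P,R)=(b+o(1))\sqrt\Lambda. \tag{10}
$$

By (G4), the following hold entrywise:

$$
FM_0=v\sigma(P+R)+O\Big(\frac{\sigma\log n}{\sqrt n}\Big),\qquad
FF^\top=\frac12I+O\Big(\frac{\log n}{\sqrt n}\Big),\qquad F=O(\sigma). \tag{11}
$$

**Step 2: making the gradient constant on $\mathcal S$.** For a position $e=(i,j)$, let $S_e$ be the symmetric matrix with $\langle S_e,V\rangle=2(FV)_e$ for all symmetric $V$. For $e'=(i',j')$,

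$$
\Gamma_{ee'}:=(FS_{e'})_e=(FF^\top)_{ii'}\,1_{\{j=j'\}}+F_{ij'}F_{i'j}.
$$

We show that the restriction $\Gamma_{\mathcal S}$ satisfies $\Gamma_{\mathcal S}\succeq I/3$ w.h.p. Each column contains two positions of $\mathcal S$, so by (11) the first term is $I/2+o(1)$ in operator norm. Call the second term $\Gamma'$. By (G1),

$$
\mathbb E\Gamma'_{ee'}=\tfrac1n\big(\tfrac14+1_{\{i=i'\}}(\bar X^\top\bar X)_{jj'}\big),
$$

which is positive semidefinite up to an operator-norm error of $O(1/n)$.

The entry $\Gamma'_{ee'}$ depends only on entries of $A$ whose indices are within cyclic distance one of $\{i,i'\}$. A term in the expansion of $\mathbb E\operatorname{tr}(\Gamma'-\mathbb E\Gamma')^4$ therefore vanishes unless two of its four row indices are within distance two. There are $O(n^3)$ such terms, each of size $O(n^{-4})$. Hence $\|\Gamma'-\mathbb E\Gamma'\|_{\rm op}=o(1)$ w.h.p., which proves the lower bound.

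Now solve $\Gamma_{\mathcal S}w=(v\sigma-(FM_0)_e)_{e\in\mathcal S}$, and put $M=M_0+\sum_{e\in\mathcal S}w_eS_e$. By (11), $\|w\|=O(\sigma\log n)$, so $\|M-M_0\|^2=2w^\top\Gamma_{\mathcal S}w=o(1)$. For $e\notin\mathcal S$, the vector $(\Gamma_{ee'})_{e'\in\mathcal S}$ has norm $O(\log n/\sqrt n)$. Therefore

$$
(FM)_e=v\sigma\quad(e\in\mathcal S),\qquad (FM)_e=o(\sigma)\quad(e\notin\mathcal S). \tag{12}
$$

**Step 3: the slabs.** Let $\mathcal K$ consist of the symmetric $V$ satisfying:

1. $|(FV)_e|\le(1+\eta/4)\sigma$ for $e\notin\mathcal S$.
2. $\big|\sum_{t\in J}(-1)^t(FV)_{e_t}\big|\le2^{-p}n^{-1/2}$ for each dyadic interval $J\subseteq\{1,\dots,2n\}$ of length $2^p$.
3. $|\langle FV,P-R\rangle|\le n^{-10}$.
4. $|\langle AUV,U'\rangle|\le1$ for $U,U'\in\{P,R\}$, and $|V_{ij}|\le1$ for all $i,j$.

The entries of $FW$ have variance $(1/2+o(1))/n$, so each slab in condition 1 has probability at least $1-1/n$. A sum in condition 2 has variance at most $18\cdot2^p/n$, so its slab has probability at least $c4^{-p}$. There are at most $2n/2^p$ such intervals. Conditions 3 and 4 contribute a factor $n^{-O(1)}$. The product in (G3) is thus $e^{-O(n)}$, and

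$$
\Pr(W\in M+\mathcal K)\ge\exp\Big(-\Big(\frac{a^2+b^2}2+o(1)\Big)\Lambda\Big). \tag{13}
$$

**Step 4: every $B\in M+\mathcal K$ has a trap.** By condition 4, (10) remains valid. Hence

$$
Q_\mu(P-R)=(2a-2b+o(1))\sqrt\Lambda<0 .
$$

By (12) and condition 3, the maximizer of $Q_\mu$ on $[P,R]$ is $X=\bar X+\theta(P-R)$ with $|\theta|\le n^{-10}$. The matrix $G=AXB+\mu X$ differs from $FB+\mu\bar X$ by $O(n^{-8})$ entrywise.

Write $G_{e_t}=v\sigma+\mu/2+g_t$. Every initial segment of $\{1,\dots,2n\}$ is a union of dyadic intervals of distinct lengths. So condition 2 bounds all alternating partial sums of the $g_t$ by $3n^{-1/2}$. The full alternating sum is zero, because $X$ is stationary along the edge.

View $\mathcal S$ as a cycle through all rows and columns, in which $e_t$ joins vertices $t-1$ and $t$. Define $\phi_0=0$ and $\phi_t=g_t-\phi_{t-1}$. Then $\phi_{2n}=0$ and $|\phi_t|\le3n^{-1/2}=o(\sigma)$. Give vertex $t$ the potential $(v\sigma+\mu/2)/2+\phi_t$.

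On $\mathcal S$, each entry of $G$ equals the sum of its row and column potentials. Off $\mathcal S$, it is at most $(1+\eta/4+o(1))\sigma$, which is strictly less than that sum. So the maximizers of $\langle G,\cdot\rangle$ on $\mathcal B$ are exactly the doubly stochastic matrices supported on $\mathcal S$. These form the edge $[P,R]$, and $X$ is a trap.

**Step 5: conclusion.** The trap has $\|X\|^2=(1/2+o(1))n$ and $Q(X)=(v+o(1))\sqrt\Lambda$. Both endpoints have value $(\eta+o(1))\sqrt\Lambda$. By (10) and (13), Lemma 2 applies with $h=2$ and $\beta=b^2/2-\eta^2/4$. Together with (9), this proves (ii).

Finally, sum (13) over half of $\Omega_2$, counting each edge at most twice. Since $2-(a^2+b^2)/2>\eta^2$, this proves the claim about the expected number of traps. ∎
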